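# A Necessary and Sufficient Condition for Identifiability of Structured Additive Models of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured additive models group the inputs into disjoint derived covariates and apply a univariate transfer function to each. With a single layer of linear covariates, they are known to be identifiable when at most one transfer function is linear. In this paper, we settle the identifiability problem for models of any depth, in which the tree of covariates is unknown and the transfer functions are only assumed continuous. We prove that such a model is determined by its values on a box, up to affine rescaling of the covariates, if and only if none of three explicit obstructions occurs. All three concern intervals on which a transfer function is constant, and each is checked at one node and its children. No monotonicity, differentiability or genericity is required. The one-layer theorem follows as a special case.

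**Index Terms**—Nonparametric regression, additive models, identifiability, unknown link functions, functional equations.

## 1 INTRODUCTION

Regression models with many inputs are often organized around a few summary variables. Temperatures from several weather stations may be merged into a regional index, and several regional effects into a weather effect. These summaries can be interpreted only if the regression function determines them.

*Additive index models* (Friedman and Stuetzle, 1981) have one level of summaries, which are linear in the inputs. Their identifiability was studied in (Lin and Kulasekera, 2007; Yuan, 2011; Chen and Samworth, 2016). For linearly independent indices, quadratic transfer functions are the main obstacle. Fawzi et al. (2016) introduced the SDRAM model, whose indices have disjoint supports, and proved that it is identifiable on $\mathbb R^p$ when at most one transfer function is linear.

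Prior work on nonlinear summaries mostly concerns one sum under an unknown link. Horowitz and Mammen (2007, Proposition 3.1) identify this model when all functions are continuously differentiable and the link has a positive derivative. The uniqueness of $F(a(x_1)+b(x_2))$ was studied much earlier by Lundberg (1970) and by Lundberg and Ng (1975), who refer to the mountain climbing theorem (Huneke, 1969). We have not compared hypotheses with these two papers in detail. We claim no novelty for a single sum under a link without constant pieces, or for the use of mountain climbing.

For trees, Gorman (1968) described the structure of utility functions built by strictly increasing aggregation, and Farhoodi et al. (2019) characterized analytic functions computed on a given tree. Two recent preprints (arXiv:2612.09318; arXiv:2612.38050) treat shallow Kolmogorov–Arnold networks, and the first gives sufficient conditions for analytic functions. Like Yuan's theorem, they allow shared inputs, which we do not.

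In this paper, we keep the disjoint supports of SDRAM and remove the restrictions on depth and on the form of the covariates. Transfer functions may oscillate, may be nowhere differentiable, and may saturate as ReLUs do. We obtain a necessary and sufficient condition for identifiability, to our knowledge the first for this class. Sec. 2 introduces the model and states the results. Sec. 3 gives examples, and Sec. 4 concludes. The proofs are in the appendices.

## 2 MODEL FORMULATION

### 2.1 PRELIMINARIES

We write $[p]=\{1,\dots,p\}$ and $t_+=\max(t,0)$. A *box* is a product of compact intervals of positive length. For intervals, $|I|$ is the length and $I+J=\{s+t:s\in I,\ t\in J\}$.

A *plateau* of a continuous function is a maximal interval of positive length on which it is constant. A real function $f$ *rests at* $s$ if it has a plateau with value $s$, and the closures of $\{f<s\}$ and $\{f>s\}$ are disjoint. The second requirement follows from the first if $f$ is monotone, or if $s$ is its minimum or maximum.

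### 2.2 ADDITIVE INDEX MODELS

An SDRAM model has the form

$$g(\mathbf x)=\mu+\sum_{j=1}^r f_j(\mathbf v_j^T\mathbf x). \tag{1}$$

The $f_j$ are continuous and nonconstant, with $f_j(0)=0$. The $\mathbf v_j$ are non-negative, with unit $\ell_1$ norm and disjoint supports. Fawzi et al. (2016) also allow prescribed groups of inputs, which we do not need. Their Theorem 2.2 states that two such models which agree on $\mathbb R^p$, each with at most one linear $f_j$, coincide up to the order of the terms.

### 2.3 NESTED MODELS

Let $\Omega\subset\mathbb R^p$ be a box. A *nested model* is built on a rooted tree whose leaves are distinct elements of $[p]$. Every other node is called a *unit* and has at least two children. We identify a node with its set of leaves. Each node $u$ has a *covariate* $z_u$ and an *output* $y_u$, defined by

$$z_{\{i\}}=x_i,\qquad z_u=\sum_{c\text{ child of }u}y_c\quad\text{for a unit }u,\qquad y_u=f_u(z_u). \tag{2}$$

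The transfer function $f_u$ is continuous and nonconstant on $J_u=z_u(\Omega)$. The output $g$ of the model is that of its root. We put $R_u=y_u(\Omega)$ and $\ell_u=|R_u|$. Siblings use disjoint inputs, so $J_u=\sum_c R_c$.

An *index unit* is a unit whose children are all leaves with affine transfer functions. Its covariate is affine in $\mathbf x$, as in Eq. (1).

### 2.4 PRACTICAL CONSIDERATIONS

**Reduced form.** A non-root unit with an affine transfer function can be deleted by attaching its children to its parent and absorbing the affine map into their transfer functions. This changes neither $g$ nor the remaining covariates. A model without such units is called *reduced*.

**Scale.** An affine change of $z_u$ can be undone by $f_u$, so covariates can only be determined up to such changes. The ratios $\ell_c/|J_u|$ are invariant and sum to one over the children of $u$. For a term of Eq. (1) on $[-1,1]^p$, they are the nonzero entries of $\mathbf v_j$.

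### 2.5 MODEL IDENTIFIABILITY

**Definition 2.1 (Identifiability).** *Two nested models are equivalent if they have the same tree and $z'_u=\lambda_u z_u+\kappa_u$, with $\lambda_u\ne0$, at every unit. A reduced model is identifiable if it is equivalent to every reduced model with the same output on $\Omega$.*

Equivalent models have the same transfer functions, up to the induced affine changes of argument and value.

**Definition 2.2 (Obstructions).** *A unit $u$ is obstructed if one of the following holds.*

**(O1) Long plateau.** *Some plateau of $f_u$ is longer than $\ell_c$ for some child $c$.*

**(O2) Central plateau.** *The unit has exactly two children $c,d$, with $\ell_c=\ell_d$, and $f_u$ has a plateau of this length that contains no endpoint of $J_u$.*

**(O3) Aligned plateaus.** *The unit has exactly two children, which can be named $c,d$ so that $f_c$ rests at some $s$ and $f_u$ is constant on $s+R_d$.*

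Our main result is the following.

**Theorem 2.3.** *Let $\Omega$ be a box.*

1. *A reduced nested model is identifiable if and only if none of its units is obstructed.*
2. *Two reduced models with the same output are equivalent if, in each of them, every obstructed unit is an index unit.*

In part 1, the competing model may have any tree and any continuous transfer functions. Part 2 shows that linear first-layer covariates need no condition at all, and it contains the theorem of Fawzi et al. (2016).

**Corollary 2.4.** *The uniqueness statement of Sec. 2.2 holds on $\mathbb R^p$ and on every box containing the origin, with each $f_j$ considered on the range of its index.*

Without plateaus, the domain need not be a product or even convex.

**Corollary 2.5.** *Let two reduced models be defined by Eq. (2) on a connected open set. If they have the same output and none of their transfer functions has a plateau, they are equivalent.*

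To prove Theorem 2.3, we first show that two representations of one unit have proportional increments wherever these affect the output. We then show that a group of inputs in the competing model cannot cut across a node of the true model. This adapts Gorman's principle that overlapping separable sets force additivity. Appendix A contains the full proof, including necessity, and Appendix B derives the corollaries.

## 3 EXAMPLES

**One ReLU.** On $[0,1]^2$, the model $(x_1+x_2-\theta)_+$ with $0<\theta<2$ has the plateau $[0,\theta]$. It is identifiable exactly when $\theta\le1$.

**A dead zone.** Let $f(t)=(t-\tfrac32)_+-(\tfrac12-t)_+$. The model $f(x_1+x_2)$ satisfies (O2) on $[0,1]^2$. It is identifiable on $[0,L]\times[0,1]$ for every $L>1$.

**Two ReLUs.** On $[0,1]^3$,

$$\big((x_1+x_2-1)_++x_3-1\big)_+=\big(x_1+(x_2+x_3-1)_+-1\big)_+,$$

since both sides equal $(x_1+x_2+x_3-2)_+$. The roots satisfy (O3) with $s=0$, and the tree is not determined. Replacing the inner ReLU on the left by $|x_1+x_2-1|$ gives an identifiable model.

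## 4 CONCLUSION

We characterized the identifiable nested additive models with disjoint supports and continuous transfer functions. Saturation is the only cause of failure, and its effect is decided by three conditions at each unit. The result concerns exact identification. Estimation rates and overlapping supports are not addressed.

## APPENDIX A: PROOF OF THEOREM 2.3

### A.1 Preliminary results

We begin with a classical form of the mountain climbing theorem, and include a proof.

**Lemma A.1.** *Let $\varphi_1,\varphi_2:[0,1]\to[s,t]$ be continuous, with $\varphi_k(0)=s$ and $\varphi_k(1)=t$. Then $(0,0)$ and $(1,1)$ lie in one connected component of $Z=\{(\sigma,\tau):\varphi_1(\sigma)=\varphi_2(\tau)\}$.*

*Proof.* Otherwise the compact set $Z$ splits into disjoint compact sets $Z_0\ni(0,0)$ and $Z_1\ni(1,1)$. Choose a continuous real $\theta$ on the square, equal to $-1$ on $Z_0$ and $1$ on $Z_1$. The function $\theta+\mathrm i(\varphi_1(\sigma)-\varphi_2(\tau))$ never vanishes, so it has a continuous argument. Along the bottom and right edges it goes from $-1$ to $1$ in the closed upper half-plane. Along the other two edges it does so in the closed lower half-plane. The argument thus changes by both $-\pi$ and $\pi$, a contradiction. □

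Suppose that $F(S)=H(T)$, where $S,T$ are continuous real functions on a box and $F,H$ are continuous maps from compact intervals into a metric space. Call $q$ *regular* if $F(q)$ is not a plateau value of $F$ or of $H$. Plateau values are countable, while a connected metric space with more than one point is uncountable. We obtain two facts.

**(R1)** Every interval on which $F$ is nonconstant contains uncountably many regular points. This applies to every neighborhood of a regular point.

**(R2)** If $q$ is regular, $T$ is constant on each connected subset of $\{S=q\}$, because $H^{-1}(F(q))$ contains no interval of positive length.

Now let $X,Y$ be boxes, with $a,\alpha$ continuous on $X$ and $b,\beta$ continuous on $Y$. A *crossing* of $[s,t]$ by $a$ is a path along which $a$ starts at $s$, ends at $t$ and stays in $[s,t]$. A segment from a minimizer to a maximizer contains a crossing of every $[s,t]\subseteq a(X)$: stop at the first visit to $t$, and start at the last visit to $s$ up to that time.

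We say that $\alpha$ has *slope $\lambda$ on $W$* if $\alpha-\lambda a$ is constant along every path on which $a$ stays in $W$. Slopes of $\beta$ are defined in the same way from $b$.

**Proposition A.2.** *Suppose that $F(a+b)=H(\alpha+\beta)$ on $X\times Y$. Let $q$ be regular, with $W=a(X)\cap(q-b(Y))$ nonempty. Then, for some $\lambda\ne0$, $\alpha$ has slope $\lambda$ on $W$ and $\beta$ has slope $\lambda$ on $q-W$.*

*Proof.* If $W$ is a point, any $\lambda$ works by (R2). Assume $|W|>0$.

*Step 1: increments along crossings.* For $[s,t]\subseteq W$, take a crossing of $[s,t]$ by $a$ and a crossing of $[q-t,q-s]$ by $b$. Apply Lemma A.1 to $a$ along the first and to $q-b$ along the reverse of the second. By (R2), the increment of $\alpha$ along the first crossing equals that of $\beta$ along the second. This common value $\Phi(s,t)$ therefore depends on neither crossing, and $\Phi(s,s)=0$.

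The function $\Phi$ is continuous. Indeed, crossings can be chosen inside one fixed segment, and a limit of such subsegments is again a crossing.

*Step 2: translation invariance.* Suppose that $q+e$ is regular and $[s+e,t+e]\subseteq W$. Repeating Step 1 at level $q+e$ with the same crossing by $b$ gives $\Phi(s+e,t+e)=\Phi(s,t)$. By (R1), $e\ne0$ can be arbitrarily small. Continuity yields $\Phi(s,t)=\phi(t-s)$, with $\phi$ continuous and $\phi(0)=0$.

*Step 3: $\phi$ is linear.* Parametrize a segment from a minimizer to a maximizer of $a$, and regard $a,\alpha$ as functions of the parameter. A function of one real variable has countably many local extreme values. Given $0<\delta<|W|$, we can thus choose $s$ and $t=s+\delta$ interior to $W$, neither of which is a local extreme value of $a$.

Let $\tau_1$ be the first time at which $a=t$, let $\tau_0$ be the last earlier time at which $a=s$, and fix $m\in(\tau_0,\tau_1)$. There are values above $t$ just after $\tau_1$, and values below $s$ just before $\tau_0$. Hence there exist $\tau_-<\tau_0$, $\tau_+>\tau_1$ and a small $\varepsilon>0$ with

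$$a(\tau_-)<s-\varepsilon,\qquad a<t-\varepsilon\ \text{ on }[\tau_-,m],$$
$$a(\tau_+)>t+\varepsilon,\qquad a>s+\varepsilon\ \text{ on }[m,\tau_+].$$

For $|s'-s|<\varepsilon$ and $|t'-t|<\varepsilon$, let $\sigma(s')$ be the last visit to $s'$ before $m$, and $\rho(t')$ the first visit to $t'$ after $m$. By the inequalities above, $[\sigma(s'),\rho(t')]$ is a crossing, so

$$\phi(t'-s')=\alpha(\rho(t'))-\alpha(\sigma(s')).$$

It follows that $\phi(\delta+h+k)+\phi(\delta)=\phi(\delta+h)+\phi(\delta+k)$ for small $h,k$. By continuity, $\phi$ is affine near $\delta$. As $\delta$ was arbitrary, $\phi(\delta)=\lambda\delta$.

*Step 4: arbitrary paths.* The function $\gamma=\alpha-\lambda a$ has zero increment along every crossing of a subinterval of $W$. Take any path, parametrized by $[0,1]$, on which $a$ stays in $W$. Let $\tau_0$ maximize $a$, let $\tau_1$ minimize it on $[\tau_0,1]$, let $\tau_2$ maximize it on $[\tau_1,1]$, and so on.

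On $[\tau_k,1]$, the values of $a$ lie between $a(\tau_k)$ and $a(\tau_{k+1})$. Hence $[\tau_k,\tau_{k+1}]$ is a crossing or a reversed crossing. Moreover, $a$ is constant on $[\lim\tau_k,1]$, which is thus a crossing too. Therefore $\gamma(\tau_0)=\gamma(1)$. Going backwards gives $\gamma(\tau_0)=\gamma(0)$. By Step 1, the same argument applies to $\beta-\lambda b$.

Finally, if $\lambda=0$, then $\alpha+\beta$ is constant on the product of crossings of $W$ and $q-W$. This makes $F$ constant near $q$, contradicting regularity. □

We next allow $a$ and $b$ to depend on parameters. Let $(a_\xi)$ and $(b_\eta)$ be families of continuous functions on $X$ and $Y$, whose values fill compact intervals $A$ and $B$ of positive length. Let $F$ be defined on $A+B$. A value $s\in A$ is *swept* if it is interior to some $a_\xi(X)$. It is *silent* if $F$ is constant on $s+B$. The definitions for $t\in B$ are symmetric.

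**Proposition A.3.** *Suppose that $F(a_\xi+b_\eta)=H_{\xi\eta}(\alpha+\beta)$ for all $\xi,\eta$, with $F$ and each $H_{\xi\eta}$ continuous. Assume:*

**(H1)** *In each of $A$ and $B$, the unswept values have no accumulation point in the interior.*

**(H2)** *No plateau of $F$ is longer than $\min(|A|,|B|)$. If $|A|=|B|$, no silent value is an interior point.*

*Then there is $\lambda\ne0$ with the following properties.*

1. *Each $\alpha-\lambda a_\xi$ is locally constant where $a_\xi$ is not silent, and likewise each $\beta-\lambda b_\eta$.*
2. *If $(b_\eta)$ has a single member and $|B|\le|A|$, then $a_\xi=\pi_\xi(\alpha/\lambda)$. Here $\pi_\xi$ is continuous and piecewise affine on the range of $\alpha/\lambda$, has slopes in $\{0,1\}$, and takes silent values on its plateaus.*

*Proof of 1.* By (H2), there are finitely many silent values. Let $K$ be the set of points at which $F$ is not locally constant. If $s\in A$ is not silent, $K\cap(s+B)$ is uncountable by (R1). By (H1), there is a swept $t\in B$ with $s+t\in K$. Call it a *partner* of $s$, and choose $\eta$ with $t$ interior to $b_\eta(Y)$.

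For any $\xi$ with $s\in a_\xi(X)$, apply Proposition A.2 at a regular $q$ close to $s+t$. Then $W$ is a neighborhood of $s$ in $a_\xi(X)$. If $a_\xi$ is constant, so is $\alpha$, and the claim for this $\xi$ holds with any $\lambda$. Otherwise $\alpha$ has a unique slope $\lambda_\xi(s)\ne0$ near $s$, which is locally constant in $s$. Define $\mu_\eta(t)$ symmetrically. Proposition A.2 also gives

$$\lambda_\xi(s)=\mu_\eta(t)\quad\text{if } s\in\operatorname{int}a_\xi(X),\ \ t\in\operatorname{int}b_\eta(Y),\ \ s+t\in K. \tag{3}$$

Thus, at swept non-silent values, the slopes do not depend on $\xi,\eta$. Write them as $\lambda(s)$ and $\mu(t)$.

By symmetry assume $|B|\le|A|$. By (H2), an interior point $t$ of $B$ is not silent, so it has a partner $s$. For small $h\ne0$, the value $t+h$ is swept, and Eq. (3) gives

$$\mu(t+h)=\lambda(s-h)=\lambda(s).$$

This also holds at $h=0$ if $t$ is swept. So $\mu$ extends to a locally constant function on the interior of $B$, and is a constant $\lambda$. By Eq. (3) and local constancy, all $\lambda_\xi$ and $\mu_\eta$ equal $\lambda$.

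*Proof of 2.* Fix $\xi$, drop the subscripts, and normalize so that $\lambda=1$ and $B=[0,\ell]$. Take a crossing of $B$ that stays in its interior except at the two ends. By part 1 and continuity, $\beta-b$ is constant along it. After translating the argument of $H$ and restricting its domain to $\alpha(X)+[0,\ell]$, we have

$$F(a(\mathbf x)+t)=H(\alpha(\mathbf x)+t),\qquad \mathbf x\in X,\quad 0\le t\le\ell. \tag{4}$$

Let $Z$ be the set of $r\in\alpha(X)$ such that $H$ is constant on $[r,r+\ell]$. It is a finite union of closed intervals and points. Also, $a(\mathbf x)$ is silent exactly when $\alpha(\mathbf x)\in Z$. Let $\pi$ be a primitive of the indicator of the complement of $Z$. It suffices to show that $a-\pi(\alpha)$ is locally constant. At non-silent points, this is part 1.

Suppose that $a(\mathbf x_0)=s$ is silent. By (H2), $[s,s+\ell]$ is a whole plateau of $F$. Let $[q_-,q_+]$ be the plateau of $H$ containing $\alpha(\mathbf x_0)+[0,\ell]$. For $\mathbf x$ near $\mathbf x_0$, compare the intervals of constancy around $t=\ell/2$ on the two sides of Eq. (4). This gives

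$$\begin{cases} a-s=\alpha-(q_+-\ell) & \text{if } a>s,\\ q_-\le\alpha\le q_+-\ell & \text{if } a=s,\\ a-s=\alpha-q_- & \text{if } a<s.\end{cases}$$

Since $[q_-,q_+-\ell]$ is a component of $Z$, we get $a-s=\pi(\alpha)-\pi(q_-)$ near $\mathbf x_0$. □

Note that (H2) holds for $f_u$ whenever $u$ is unobstructed and $z_u=a+b$ splits its children into two groups. The length bound is the absence of (O1). If $A$ has a silent value, the absence of (O1) forces $b$ to come from a single child, with $|B|\le|A|$. If also $|A|=|B|$, both groups are single children, and an interior silent value would give (O2).

The last two preliminary results concern trees. A *cluster* is a node or a union of siblings.

**Lemma A.4.** *Let $h$ be the output of a node, or a sum of outputs of siblings, and let $i$ be one of their leaves. Call a value $i$-swept if it is interior to the image under $h$ of a segment parallel to the $i$-th axis. The values that are not $i$-swept have no accumulation point in the interior of $h(\Omega)$.*

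*Proof.* Suppose the claim holds for $y_c$, and let $k$ be a nonconstant continuous function of inputs outside $c$. An interior value of $y_c+k$ can be written as $s+t$, with $t\in k(\Omega)$, for a whole interval of $s\in R_c$. It is therefore $i$-swept. This handles sums, so by induction we may assume that every interior value of $z_u$ is $i$-swept. For a leaf this is trivial.

A compact interval $I$ interior to $R_u$ is the image under $f_u$ of a compact interval interior to $J_u$, obtained from a crossing. The latter is covered by the $z_u$-images of finitely many segments parallel to the $i$-th axis. Their $y_u$-images cover $I$, and only their endpoints can fail to be $i$-swept. □

In particular, $g$ depends on every leaf. Models with the same output thus have the same leaves.

**Lemma A.5.** *Let $c$ be a node and $P\subsetneq c$ a cluster. Fixing the inputs in $P$ turns $y_c$ into a function of the other inputs. If any two of these functions are pointwise comparable, then $f_c$ is monotone.*

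*Proof.* Let $v$ be the smallest node strictly containing $P$. Write $z_v=w+\tau$, where $w$ collects the children in $P$ and, after a shift, $\tau$ has range $[0,\ell]$. Let $F(z)$ be $y_c$, viewed as a function of the inputs in $c\setminus v$, when $z_v=z$.

The functions $\Gamma(w)=F(w+\cdot)|_{[0,\ell]}$ are pairwise comparable. Let $m(w)$ be the integral of $\Gamma(w)$ over all its arguments. Then $m(w)\le m(w')$ implies $\Gamma(w)\le\Gamma(w')$.

Suppose that $m$ is not monotone. Up to sign, its maximum on some interval is attained at neither endpoint. Let $[w_0,w_1]$ be a component of the set of maximizers. By the intermediate value theorem, there are $w_-<w_0$ and $w_+>w_1$, arbitrarily close to $w_0$ and $w_1$, with

$$m(w_-)=m(w_+)<m(w_0).$$

Now $F$ is constant on $[w_0,w_1+\ell]$. If $w_0<w_1$, this is because $\Gamma$ is constant on $[w_0,w_1]$. If $w_0=w_1$, it is because $F$ has the arbitrarily small periods $w_+-w_-$ there.

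For $w_\pm$ close enough, $\Gamma(w_-)$ equals this constant on $[\ell/2,\ell]$, and $\Gamma(w_+)$ equals it on $[0,\ell/2]$. Since $\Gamma(w_-)=\Gamma(w_+)$, both equal $\Gamma(w_0)$, a contradiction.

Thus $m$ is monotone, and hence so are $\Gamma$ and $F$. If $v=c$, we are done. Otherwise the hypothesis holds with $v$ in place of $P$, and we repeat the argument. □

### A.2 Proof of sufficiency in Theorem 2.3

In the next two propositions, $\mathcal M$ is a reduced model in which only index units may be obstructed. The model $\mathcal M'$ is any nested model with the same output $g$.

**Proposition A.6.** *Every cluster of $\mathcal M'$ is a cluster of $\mathcal M$.*

*Proof.* Let $M$ be a smallest counterexample. It is a union of at least two siblings $M_k$ of $\mathcal M'$, each of which is a cluster of $\mathcal M$. Let $u$ be the smallest node of $\mathcal M$ containing $M$. Some child of $u$ meets $M$ without being contained in it. Choose such a child $c$ with $\ell_c$ minimal, and put $P=M\cap c$.

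Then $c$ is a non-root unit. So $u$ and its ancestors are not index units, and are unobstructed. We show that $f_c$ is affine, which contradicts reducedness.

*Step 1: reduction to Proposition A.3.* A cluster and a node are either nested or disjoint. Hence each $M_k$ lies in $c$ or misses it, and $P$ is the union of some but not all of the $M_k$. By minimality, $P$ is a cluster of $\mathcal M$. In particular, some child of $c$ is disjoint from $P$. Write $\sum_k y'_{M_k}=\alpha+\beta$, where $\alpha$ uses the inputs in $P$ and $\beta$ those in $M\setminus c$.

Let $F_u(z)$ be $g$, viewed as a function of the inputs outside $u$, when $z_u=z$. This is continuous in $z$ for the uniform norm. It has the same plateaus as $f_u$, by induction from the root. Indeed, suppose $F_u$ is constant on an interval $I$ with $|f_u(I)|>0$. Let $v$ be the parent of $u$ and $R$ the range of $z_v-y_u$. Then $F_v$ is constant on $f_u(I)+t$ for each $t\in R$, hence on $f_u(I)+R$. This gives (O1) at $v$.

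Put $a=y_c$ and $b=z_u-y_c$. Let $\xi$ denote the inputs in $c\setminus P$, and $\eta$ those in $u\setminus(c\cup M)$. In $\mathcal M'$, the inputs in $M$ act only through $\alpha+\beta$, so

$$F_u(a_\xi+b_\eta)=H_{\xi\eta}(\alpha+\beta)$$

with $H_{\xi\eta}$ continuous. Lemma A.4 gives (H1), and (H2) holds because $u$ is unobstructed. Let $\lambda$ be given by Proposition A.3.

*Step 2: $f_c$ has no plateau with a silent value.* Suppose it has one, with value $s$. Since (O1) fails, $u$ has just one other child $d$, and $\ell_d\le\ell_c$.

If $\ell_d=\ell_c$, then $s$ is an endpoint of $R_c$ by (H2). If $\ell_d<\ell_c$, then $d\subseteq M$, since $d$ meets $M$ and $\ell_c$ was minimal. Part 2 of Proposition A.3 then makes every $a_\xi$ a nondecreasing function of $\alpha/\lambda$, so $f_c$ is monotone by Lemma A.5.

In both cases $f_c$ rests at $s$. This is (O3) at $u$, a contradiction.

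*Step 3: $f_c$ is affine.* Write $z_c=e+\tau$, where $\tau$ collects the children disjoint from $P$. Fix $i\in P$ and an interior point $\zeta$ of $J_c$. By Lemma A.4, $\zeta=e_0+\tau_0$, where $e_0$ is $i$-swept for $e$ and $\tau_0$ is interior to the range of $\tau$.

For each small $h>0$, choose a crossing of $[e_0,e_0+h]$ by $e$ that is parallel to the $i$-th axis. Let $\kappa(h)$ be the increment of $\alpha/\lambda$ along it. We can vary $\tau$ without changing $\alpha$. Part 1 of Proposition A.3 therefore gives

$$f_c(t+h)-f_c(t)=\kappa(h)$$

whenever $[t,t+h]$ lies in a small open interval $N\ni\zeta$ and $f_c$ takes no silent value on $[t,t+h]$. Thus $f_c$ is affine, with one common slope, on the components of

$$V=\{t\in N: f_c(t)\text{ is not silent}\}.$$

Shrink $N$ so that $f_c(\zeta)$ is the only silent value that can occur on it. Suppose it is silent and occurs twice. By Step 2, $V$ has a component between the two occurrences. On that component $f_c$ is affine, with the same silent value at both ends, which is impossible. Hence $V\supseteq N\setminus\{\zeta\}$, and $f_c$ is affine on $N$. As $\zeta$ was arbitrary, $f_c$ is affine on $J_c$. □

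It follows that each child of the root of $\mathcal M'$ is a union of children of the root of $\mathcal M$. Indeed, it and its complement are both clusters of $\mathcal M$. A cluster that is not a union of root children lies strictly inside one of them, and then its complement is not a cluster.

**Proposition A.7.** *If moreover the root of $\mathcal M$ is an unobstructed unit, the root covariates of $\mathcal M$ and $\mathcal M'$ are affinely related.*

*Proof.* We use induction on the number of leaves. Split the inputs into one child of the root of $\mathcal M'$ and its complement. The root covariates split accordingly as $a+b$ and $\alpha+\beta$. Proposition A.3 applies with one-member families and gives $\lambda$. By symmetry, it suffices to show that $\alpha-\lambda a$ is constant.

If $A$ has no silent value, this follows from part 1. Otherwise $b$ comes from a single child and $|B|\le|A|$, so $a=\pi(\alpha/\lambda)$ by part 2. We are done unless $\pi$ has a plateau $[r_0,r_1]$. Suppose it does, and let $s$ be its value, which is silent.

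Write $a=f(z)$ as follows. If $a$ comes from one child $c$, take $(f,z)=(f_c,z_c)$. Otherwise take $z=a$ and let $f$ be the identity. We claim that $f$ rests at $s$.

*First case: $a$ comes from a leaf or an index unit.* Then $z$ is affine in $\mathbf x$. It takes an interval of values on the nonempty open set $\{r_0<\alpha/\lambda<r_1\}$, so $f$ has a plateau with value $s$. Take a segment along which $z$ runs once through its range. On it, $f<s$ implies $\alpha/\lambda<r_0$, and $f>s$ implies $\alpha/\lambda>r_1$. So the two closures are disjoint.

*Second case: otherwise.* Then $f(z)$ is the output of a model with fewer leaves that satisfies our hypotheses. The function $\pi(\alpha/\lambda)$ is also the output of a nested model, and $\alpha$ is a continuous function of its root covariate. By induction, $\alpha/\lambda=h(z)$ with $h$ continuous. Hence $f=\pi\circ h$, where $h$ maps onto the domain of $\pi$, and $f$ rests at $s$.

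The identity rests nowhere, so $a$ comes from a single child. The root then satisfies (O3), a contradiction. With two leaves only the first case arises, which starts the induction. □

We now prove part 2 of Theorem 2.3 together with sufficiency in part 1. Let $\mathcal M,\mathcal M'$ be reduced, with the same output. Assume either that $\mathcal M$ has no obstructed unit, or that only index units are obstructed in both. We use induction on the number of leaves.

*Initialization.* With one leaf, both models consist of the same univariate function.

*Induction.* Let $z,z'$ be the root covariates. We first show that $z'=\lambda z+\kappa$ and that the roots have the same children.

If both roots are index units, their children are the common leaves. Choose a regular $q$ interior to the range of $z$. By (R2), the affine function $z'$ is constant on the hyperplane section $\{z=q\}$. Hence $z'=\lambda z+\kappa$.

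Otherwise, after exchanging the models if needed, Proposition A.7 gives $z'=\lambda z+\kappa$. Each child $c'$ of the root of $\mathcal M'$ is a union of root children of $\mathcal M$. Fixing the other inputs gives

$$y'_{c'}=\lambda\sum_{c\subseteq c'}y_c+\text{const},$$

where $c$ runs over those children. If the sum has several terms, apply Proposition A.7 to it, with the identity as root function. Then $z'_{c'}$ is also affine in this sum. So $f'_{c'}$ is affine, contradicting reducedness.

The roots therefore have the same children, and $y'_c=\lambda y_c+\kappa_c$ for each. Replacing $f'_c$ by $(f'_c-\kappa_c)/\lambda$ gives two reduced models rooted at $c$ with the same output. They inherit our assumption, so they are equivalent by induction. □

### A.3 Necessity of the condition in Theorem 2.3

Let $u$ be obstructed. In each case we modify the model without changing $y_u$. We translate ranges where convenient.

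**(O1).** Let $R_c=[0,\ell]$, and let $[q_0,q_1]$ be a plateau with $q_1-q_0>\ell$. The range of $w=z_u-y_c$ contains $D=[q_0,q_1-\ell]$. Choose an increasing homeomorphism $\psi$ of that range, different from the identity, which fixes all points outside $D$. Then

$$f_u(\psi(w)+y_c)=f_u(w+y_c).$$

If $w$ comes from several children, insert $\psi$ as a new unit above them. If it comes from one child, compose that child's transfer function with $\psi$.

**(O2).** Let $R_c=R_d=[0,\ell]$, with plateau $[s,s+\ell]$ and $0<s<\ell$. Put $\psi(t)=t+(t-s)_+$ and

$$\tilde z_u=\psi(y_c)+\psi(y_d),\qquad \tilde f_u(t)=\begin{cases}f_u(t),&t\le2s,\\ f_u(s+t/2),&t\ge2s.\end{cases}$$

If $y_c,y_d$ lie on the same side of $s$, substitution gives $\tilde f_u(\tilde z_u)=f_u(z_u)$. Otherwise $z_u\in[s,s+\ell]$ and $\tilde z_u\in[s,2\ell]$, so both sides equal $f_u(s)$.

**(O3).** Let $R_d=[0,\ell]$. Since $f_c$ rests at $s$, there is a nonconstant continuous $\gamma:J_c\to[0,1]$ equal to $0$ on $\{f_c<s\}$ and to $1$ on $\{f_c>s\}$. If one of these sets is empty, use an interior point of the plateau in its place. Replace $f_c$ by $f_c+\gamma$, and $f_u$ by

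$$\tilde f_u(t)=\begin{cases}f_u(t),&t\le s,\\ f_u(s),&s\le t\le s+\ell+1,\\ f_u(t-1),&t\ge s+\ell+1.\end{cases}$$

In each of the cases $y_c<s$, $y_c=s$ and $y_c>s$, the output $y_u$ is unchanged.

In all three constructions, the new covariate at $u$ is not affine in the old one. In the first two, this is because $\psi$ is not affine. In the third, varying $y_d$ would force slope one, whereas $\gamma$ is nonconstant. The unit $u$ still has a plateau, so it survives reduction with the same covariate. We obtain a reduced model with output $g$ that is not equivalent to the original. □

## APPENDIX B: DERIVATION OF THE COROLLARIES

*Proof of Corollary 2.4.* Consider a box containing the origin. Evaluating at the origin shows that the intercepts agree. If $r=1$, Eq. (1) is a single leaf or index unit. If $r\ge2$, place the terms under a root with transfer function $t\mapsto\mu+t$, and reduce. Only index units can be obstructed, so the two resulting models are equivalent by part 2 of Theorem 2.3.

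The supports of the nonlinear terms are exactly the nodes with non-affine transfer functions, and equivalence preserves these nodes. So the nonlinear terms have the same supports and proportional weights. The weights are equal, being non-negative with unit $\ell_1$ norm. Setting the inputs outside one support to zero identifies its transfer function. At most one linear term remains on each side, and its coefficient vector determines its weights and slope.

On $\mathbb R^p$, apply this to $[-n,n]^p$ for all $n$ large enough that nonconstant functions stay nonconstant and nonlinear ones stay nonlinear. □

*Proof of Corollary 2.5.* We use induction on the number of leaves, the case of one leaf being trivial. On each box $Q$ in the domain, all covariates are nonconstant. The restricted models, once reduced, have no plateaus and are equivalent by Theorem 2.3. So the root covariates satisfy $z'=\lambda_Qz+\kappa_Q$ on $Q$. The constants agree on boxes with overlapping interiors, hence everywhere by connectedness.

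Let $c$ be a unit that is a child of the first root. If $f_c$ were affine on $z_c(Q)$ for every $Q$, the same patching argument would make it affine on $J_c$. So $c$ survives reduction on some box. By equivalence on that box, $c$ lies within a child of the second root. By symmetry, the roots have the same children.

Each $y'_c-\lambda y_c$ is then constant on every box, hence on the whole domain. The induction hypothesis applies to the subtrees. □
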